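\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title[Rigidity of the Lyapunov Moment Function]{Rigidity of the Lyapunov Moment Function for Finitely Supported Laws with a Generic Atom}
\author{Claude}
\date{Autonomous unpublished manuscript}

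\begin{document}

\begin{abstract}
We study the inverse problem for the Lyapunov moments of a product of i.i.d.\ random matrices, that is, the asymptotic cumulants of the logarithm of its norm. Let $\mu$ be a finitely supported law on $GL(d,\R)$, $d\ge2$, such that one atom is algebraically generic and some product of the other atoms has distinct eigenvalues. Almost every law with a given number $k\geq 2$ of atoms is of this kind. We prove that every finitely supported, strongly irreducible and proximal law on $GL(d,\R)$ with the same Lyapunov moments is obtained from $\mu$ by conjugation, transposition and changes of sign. No bound on its number of atoms is assumed. Without genericity, the conclusion fails in every dimension $d\geq2$.
\end{abstract}
\maketitle

\section{Introduction}

A bounded real random variable is determined in law by its cumulants. For a product $A^n_\omega$ of $n$ independent matrices with law $\mu$, the cumulant generating function is replaced by the Lyapunov moment function
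\[
\Lambda_\mu(q)=\lim_{n\to\infty}\frac1n\ln\E_\mu\big[\|A^n_\omega\|^q\big].
\]
Its derivatives at zero are the Lyapunov moments. The first is the top Lyapunov exponent, and the second is the variance in the central limit theorem. This paper is about the corresponding moment problem: do the Lyapunov moments determine $\mu$?\\

The passage from $\mu$ to $\Lambda_\mu$ has been studied at length for strongly irreducible and proximal laws. Analyticity in $q$ is due to Le Page \cite{LeP} near zero, and to Guivarc'h and Le Page \cite{GLP} for $q>0$. See Hautec{\oe}ur \cite{Hau} for weaker assumptions, Rush \cite{Rush} for negative $q$, and Sert \cite{Sert} for the associated large deviation principle. Analytic dependence of the Lyapunov exponent on the law was obtained by Peres \cite{Peres} and by Amorim, Dur\~aes and Melo \cite{ADM}. Our starting point is the theorem of Chalhoub, Goverse, Lamb and Rasmussen \cite{CGLR} that $\Lambda_\mu(q)$ is jointly analytic in $(q,\mu)$ near $q=0$. It makes the Lyapunov moments an infinite family of analytic functions on the space of laws, and one may ask which laws this family separates.\\

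The closest earlier result that we know of is commutative. Pollicott and Weiss \cite{PW} showed that the free energy of a typical finite range interaction in one dimension determines the potential up to natural equivalence, and they found exceptional potentials for which it does not. The same question appears as multifractal rigidity in the work of Barreira, Pesin and Schmeling \cite{BPS}. For matrices, there are many rigidity theorems that start from \emph{marked} data, such as the spectral radius of each individual word \cite{DK,BCLS}, or an equilibrium measure on the space of words \cite{Morris}. The function $\Lambda_\mu$ carries no marking. It is a single growth rate of averages over all words, and it does not even display the number of matrices involved.\\

We show that for a generic finitely supported law on $GL(d,\R)$ it nevertheless determines the number of matrices, their probabilities and the matrices themselves, up to the evident symmetries (Theorem \ref{main}). Only one atom has to be generic. The probabilities are arbitrary, and so are the other atoms, provided that some product of them has distinct eigenvalues. The law is identified among all finitely supported, strongly irreducible and proximal laws in dimension at most $d$. In particular, the Lyapunov moments are a complete invariant on the class of laws with a generic atom. To our knowledge, this is the first solution of the moment problem for a full measure class of non-commuting random matrices.

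We deduce that finitely many values of $\Lambda_\mu$ suffice outside an algebraic hypersurface, once the number of atoms is bounded. We also deduce that the germ in $(q,\mu)$ considered in \cite{CGLR} determines almost every finite tuple in $SL(d,\R)$. An example shows that some genericity is necessary.

Three cases are not settled here: competing laws with infinite support, arbitrary competing laws in dimension greater than $d$, and the recovery of a law on $SL(d,\R)$ from its moment function at a single probability vector.

\section{Set-up and Statement of the Main Results}

Throughout, $d\geq2$, and a \emph{law} is a finitely supported probability measure on a real general linear group. Given a law $\mu$, we write $\Prob_\mu=\mu^{\otimes\mathbb N}$ and $A^n_\omega=\omega_n\cdots\omega_1$. The limit defining $\Lambda_\mu(q)$ exists for $q\ge0$ by submultiplicativity. A law is \emph{strongly irreducible} if its atoms preserve no finite union of proper non-zero subspaces. It is \emph{proximal} if some product of atoms has a simple eigenvalue of strictly largest modulus.

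\begin{theorem}[\cite{LeP}, {\cite[Theorem V.4.3]{BL}}, {\cite[Theorem A]{GLP}}]\label{analytic}
If the law $\mu$ is strongly irreducible and proximal, then $\Lambda_\mu$ extends to a real-analytic function on an open interval containing $[0,\infty)$.
\end{theorem}

For such a law, the \emph{Lyapunov moments} are the numbers $\Lambda_\mu^{(i)}(0)$, $i\geq1$. The following operations do not change $\Lambda_\mu$. In the case of transposition, this is because reversing the order of i.i.d.\ factors preserves their joint distribution.

\begin{definition}
Two laws on $GL(d,\R)$ are \emph{equivalent} if there is $C\in GL(d,\R)$ such that one of the maps $A\mapsto CAC^{-1}$, $A\mapsto CA^{T}C^{-1}$ carries the first to the second, after projection to $GL(d,\R)/\{\pm I\}$.
\end{definition}

\begin{definition}\label{generic}
A law $\mu$ on $GL(d,\R)$ has a \emph{generic atom} if
\[
\mu=(1-p)\mu_0+p\,\delta_g,\qquad 0<p<1,
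\]
where $\mu_0$ is a law and
\begin{enumerate}
\item some product of atoms of $\mu_0$ has $d$ distinct complex eigenvalues;
\item the $d^2$ entries of $g$ are algebraically independent over the field generated by $p$, the weights of $\mu_0$ and the entries of the atoms of $\mu_0$.
\end{enumerate}
\end{definition}

For any $p$ and $\mu_0$, condition (2) excludes only countably many hypersurfaces of matrices $g$. Hence, for every $k\ge2$ and every positive probability vector $(p_1,\dots,p_k)$, the law $\sum_i p_i\delta_{A_i}$ has a generic atom for Lebesgue almost every $(A_1,\dots,A_k)$. A law with a generic atom is strongly irreducible and proximal by Lemma \ref{dense} below.

\begin{theorem}\label{main}
Let $\mu$ be a law on $GL(d,\R)$ with a generic atom, and let $\mu'$ be a law on $GL(d',\R)$ with $d'\le d$. Suppose that one of the following holds:
\begin{enumerate}
\item $\Lambda_{\mu'}(m)=\Lambda_\mu(m)$ for all sufficiently large even integers $m$;
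\item $\mu'$ is strongly irreducible and proximal, and has the same Lyapunov moments as $\mu$;
\item $\mu'$ is strongly irreducible and proximal, and $\Lambda_{\mu'}=\Lambda_\mu$ on a non-empty open subinterval of $(0,\infty)$.
\end{enumerate}
Then $d'=d$, and $\mu'$ is equivalent to $\mu$.
\end{theorem}

If both laws have a generic atom, their roles can be exchanged, and no assumption on the dimensions is needed. The first corollary replaces the countable family of genericity conditions by a single one.

\begin{corollary}\label{finite}
For all $d,k,k'\geq2$ there are an integer $M$ and a polynomial $R$ in the weights and entries of a law with $k$ atoms on $GL(d,\R)$, not vanishing on all such laws, with the following property. If $\mu$ has $k$ atoms and $R(\mu)\ne0$, then every law $\mu'$ on $GL(d,\R)$ with at most $k'$ atoms and
\[
\Lambda_{\mu'}(m)=\Lambda_\mu(m)\qquad\text{for } m=2,4,\dots,2M
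\]
is equivalent to $\mu$.
\end{corollary}

In the second corollary the weights vary. It applies to almost every tuple in $SL(d,\R)^k$, $k\geq2$. Denote by $\Delta_k$ the open simplex of positive probability vectors.

\begin{corollary}\label{germ}
Let $A_1,\dots,A_k\in GL(d,\R)$. Suppose that some product of $A_1,\dots,A_{k-1}$ has distinct eigenvalues, and that the $d^2-1$ ratios $(A_k)_{il}/(A_k)_{11}$, $(i,l)\neq(1,1)$, are defined and algebraically independent over the field generated by the entries of $A_1,\dots,A_{k-1}$. Let $B_1,\dots,B_k\in GL(d',\R)$, $d'\le d$, be a strongly irreducible and proximal tuple. If
\[
\Lambda_{\sum_i p_i\delta_{A_i}}(q)=\Lambda_{\sum_i p_i\delta_{B_i}}(q)
\]
on a non-empty open subset of $(0,\infty)\times\Delta_k$, then $d'=d$, and there are $C\in GL(d,\R)$ and signs $\epsilon_i$ such that either $B_i=\epsilon_iCA_iC^{-1}$ for all $i$, or $B_i=\epsilon_iCA_i^TC^{-1}$ for all $i$.
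\end{corollary}

\begin{proposition}\label{example}
For every $d\ge2$ there are two inequivalent, strongly irreducible and proximal laws on $GL(d,\R)$, each with four atoms, which have the same Lyapunov moment function.
\end{proposition}

The proof of Theorem \ref{main} has three steps, which follow the preliminaries of Section \ref{prelim}. For even $m$, the number $e^{\Lambda_\mu(m)}$ is an eigenvalue of the twisted Koopman operator on a finite-dimensional space of polynomials. In Section \ref{koopman} we show that, for large $m$, all the other eigenvalues are its Galois conjugates, even over a field containing the data of $\mu'$. The idea of passing from a leading eigenvalue to a characteristic polynomial by irreducibility is already present in \cite{PW}.

The resulting trace identities do not immediately give the distribution of the spectrum of $A^n_\omega$, because the contributions of different words can cancel. We deal with this in Section \ref{charpoly}. In Section \ref{proof} we recover the marking and construct the conjugacy.

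\section{Preliminaries}\label{prelim}

Let $H_m$ be the space of homogeneous polynomials of degree $m$ in $d$ variables. For any $d\times d$ matrix $A$, put $\rho_m(A)f=f\circ A$, and define
\[
\cP_{m,\mu}=\int\rho_m(A)\,d\mu(A)\colon H_m\to H_m .
\]
On the unit sphere this reads $\cP_{m,\mu}f(v)=\int\|Av\|^mf(Av/\|Av\|)\,d\mu(A)$. Thus $\cP_{m,\mu}$ is the restriction to $H_m$ of the twisted Koopman operator of \cite{CGLR} at $q=m$. The next fact is classical; compare \cite{Zhou}.

\begin{lemma}\label{perron}
For every law $\mu$ and every even $m$, the number $e^{\Lambda_\mu(m)}$ is an eigenvalue of $\cP_{m,\mu}$.
\end{lemma}
\begin{proof}
The operator preserves the closed pointed cone of non-negative real polynomials, which contains $v\mapsto\|v\|^m$ in its interior. By the Perron--Frobenius theorem for cones, its spectral radius is an eigenvalue. For the supremum norm on the sphere, $\|\cP^n_{m,\mu}\|=\sup_{\|v\|=1}\E_\mu\|A^n_\omega v\|^m$. This is comparable to $\E_\mu\|A_\omega^n\|^m$, uniformly in $n$.
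\end{proof}

We shall prove the following algebraic form of the main theorem.

\begin{theorem}\label{algebraic}
Let $\mu$ be a law on $GL(d,\R)$ with a generic atom, and let $\mu'$ be a law on $GL(d',\R)$, $d'\le d$. If $\cP_{m,\mu}$ and $\cP_{m,\mu'}$ have a common eigenvalue for every sufficiently large even $m$, then $d'=d$ and $\mu'$ is equivalent to $\mu$.
\end{theorem}

Fix $\mu_0$, $p$ and $g$ as in Definition \ref{generic}. Let $\Bbbk\subset\C$ be the algebraic closure of the field in condition (2), and let $F=\Bbbk(g)$ be generated over $\Bbbk$ by the entries of $g$. We treat these entries as indeterminates, so that $\Bbbk[g]$ is a polynomial ring. The map $(h,\Theta)\mapsto h\Theta h^{-1}$, with $\Theta$ diagonal, is dominant. We can therefore write
\begin{equation}\label{diagonal}
g=h\Theta h^{-1},\qquad \Theta=\diag(\theta_1,\dots,\theta_d),
\end{equation}
where the $\theta_i$ and the entries of $h$ are complex numbers, jointly algebraically independent over $\Bbbk$. In particular, the positive powers of $\Theta$ are Zariski dense in the diagonal torus. Moreover, if $A\in GL(d,\Bbbk)$ is not scalar, then $h^{-1}Ah$ has no zero entry, since no entry vanishes identically as a function of $h$.

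If $F'$ is a finitely generated extension of $F$, the elements of $F'$ that are algebraic over $F$ form a finite extension of $F$. Any monic factor over $F'$ of a polynomial in $F[z]$ has its coefficients there. So questions of irreducibility over $F'$ reduce to finite extensions.

\begin{lemma}\label{dense}
The atoms of $\mu$ generate a Zariski dense subsemigroup of $GL(d,\R)$. In particular, $\mu$ is strongly irreducible and proximal.
\end{lemma}
\begin{proof}
The Zariski closure over $\C$ is a group. In the basis $h$ it contains the diagonal torus and $a=h^{-1}Ah$, where $A$ is a non-scalar atom of $\mu_0$. Let $E_{il}$ be the matrix units. The Lie algebra of the closure contains $aE_{11}a^{-1}$, which has no zero entry. Being invariant under the torus, it contains every $E_{il}$. The last assertion follows from \cite{GM}.
\end{proof}

For a square matrix $A$, put $\chi_A(z)=\det(z-A)$ and $e(A)=\tr\adj A$, where $\adj$ denotes the adjugate. Up to sign, $e(A)$ is the coefficient of $z$ in $\chi_A$. If $X$ is a singular matrix over any field, then $\adj X=uv^T$ for some vectors $u,v$, and so
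\begin{equation}\label{factor}
e(XY_1\cdots XY_j)=\prod_{l=1}^j v^T\adj(Y_l)\,u=\prod_{l=1}^j e(XY_l).
\end{equation}

\begin{lemma}\label{words}
Let $K$ be a field of characteristic zero, $G$ an $r\times r$ matrix of indeterminates, $r\ge1$, and $D=\det G$. Let $W=GU_1\cdots GU_j$, with $j\ge1$ and blocks $U_l\in GL(r,K)$.
\begin{enumerate}
\item Zero is a simple root of $\chi_W$ modulo $D$.
\item $\chi_W$ is irreducible over $K(G)$.
\item If $r\geq2$, its Galois group over $K(G)$ is $2$-transitive on the roots.
\item Let $r\geq2$ and $W'=GV_1\cdots GV_j$ with $V_l\in GL(r,K)$. If $e(W')\equiv c\,e(W)$ modulo $D$ for some $c\in K^*$, then $V_l=c_lU_{\pi(l)}$ for some scalars $c_l$ and some permutation $\pi$. If $\chi_{W'}=\chi_W$, then moreover $\prod_l c_l=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The polynomial $D$ is absolutely irreducible, so congruence modulo $D$ means equality on singular matrices over $\overline K$.

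(1) This is clear for $r=1$. For $r\geq2$, every matrix $uv^T$ is the adjugate of a singular matrix. By \eqref{factor}, $e(W)$ does not vanish modulo $D$, whereas $\det W$ does.

(2) The monic polynomial $\chi_W\in K[G][z]$ is homogeneous if $z$ is given degree $j$. Its monic factors over $K(G)$ lie in $K[G][z]$ and are homogeneous too. The constant term of a factor of positive degree is therefore a non-constant divisor of $D^j$, and is divisible by $D$. The existence of two such factors would contradict (1).

(3) Let $S$, $G'$ and $\varepsilon$ be matrices of new indeterminates, of sizes $r$, $r-1$ and $1$. The substitution $G=S\diag(G',\varepsilon)S^{-1}$ embeds $K(G)$ in the field $K(S,G')((\varepsilon))$. Modulo $\varepsilon$, we have
\[
\chi_W(z)=z\,\chi_{G'U_1'\cdots G'U'_j}(z),
\]
where $U_l'$ is the upper left block of $S^{-1}U_lS$. This block is invertible over $K(S)$, because its determinant is $(S^{-1}\adj(U_l)S)_{rr}\neq0$. By (2), the second factor is irreducible over $K(S,G')$, and it is prime to $z$. By Hensel's lemma, $\chi_W$ is the product of a linear factor and an irreducible factor over $K(S,G')((\varepsilon))$. Hence the stabiliser of one root is transitive on the others.

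(4) By \eqref{factor}, $\prod_l v^T\adj(V_l)u=c\prod_l v^T\adj(U_l)u$ identically in $u,v$. A bilinear form of rank at least two is an irreducible polynomial. Unique factorisation gives $V_l=c_lU_{\pi(l)}$ and $(\prod_l c_l)^{r-1}=c$. If $\chi_{W'}=\chi_W$, then $c=1$, and comparing determinants gives $(\prod_l c_l)^r=1$ as well.
\end{proof}

Finally, we need a theorem of Loewy on principal minors, in the following special case.

\begin{lemma}[\cite{Loewy}]\label{loewy}
Let $a$ be a complex $d\times d$ matrix without zero entries. Suppose that all its $2\times2$ minors with disjoint row and column sets are non-zero. If $y$ has the same principal minors as $a$, then $y$ or $y^T$ is conjugate to $a$ by a diagonal matrix.
\end{lemma}

The cited result treats $d\geq4$, and the cases $d\le3$ are elementary. Indeed, the diagonal entries and the products $y_{il}y_{li}$ agree with those of $a$. For $d=3$, the numbers $y_{12}y_{23}y_{31}$ and $y_{13}y_{32}y_{21}$ have the same sum and product as their counterparts for $a$, so they agree with them after a possible transposition. It remains to conjugate so that the first rows agree.

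\section{Irreducibility of the Twisted Koopman Operator}\label{koopman}

The aim of this section is the following statement. The field $F'$ will later contain the data of the unknown law $\mu'$, so it has to be arbitrary.

\begin{proposition}\label{irreducible}
Let $F'\subset\C$ be a finitely generated extension of $F$. For all sufficiently large even $m$, the characteristic polynomial of $\cP_{m,\mu}$ is irreducible over $F'$.
\end{proposition}

We first let the weight of $g$ vary.

\begin{lemma}\label{pencil}
For every even $m\ge2$, the form $\det\big(z-y\,\cP_{m,\mu_0}-s\,\rho_m(g)\big)$ is irreducible in $\C[z,y,s]$.
\end{lemma}
\begin{proof}
The reducible ternary forms of a given degree make up a Zariski closed set defined over $\mathbb Q$. Since $g$ is generic over $\Bbbk$, it suffices to find one complex matrix which, in place of $g$, gives an irreducible form.

Some atom of $\mu_0$ is not scalar. After a real change of basis, its $(1,d)$ entry is non-zero. Put $T_t=\diag(t,1,\dots,1,t^{-1})$. For every $A$, we have $t^{-2}T_tAT_t^{-1}\to A_{1d}E_{1d}$ as $t\to\infty$. Thus
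\[
N_t:=t^{-2m}\int\rho_m(T_tAT_t^{-1})\,d\mu_0(A)\longrightarrow N:=c\,\rho_m(E_{1d}),\qquad c=\int A_{1d}^m\,d\mu_0(A).
\]
Here $c>0$ because $m$ is even, so $N$ has rank one.

Choose a basis in which $E_{1d}=uv^T$ and no coordinate of $u$ or $v$ is zero. Let $g_1$ be diagonal in that basis, with multiplicatively independent eigenvalues $\xi_1,\dots,\xi_d$. In the corresponding monomial basis of $H_m$, indexed by multi-indices $\alpha$, the operator $\rho_m(g_1)$ is diagonal with distinct entries $\xi^\alpha$. The diagonal entries of $N$ are $c_\alpha=c\binom m\alpha u^\alpha v^\alpha\neq0$. Since $N$ has rank one,
\[
\det\big(z-yN-s\rho_m(g_1)\big)=\prod_\alpha(z-s\xi^\alpha)-y\sum_\alpha c_\alpha\prod_{\beta\ne\alpha}(z-s\xi^\beta).
\]
This has degree one in $y$, and its two coefficients are coprime, so it is irreducible. It stays irreducible when $N$ is replaced by $N_t$ with $t$ large. Undoing the conjugation and rescaling $y$, we see that $T_t^{-1}g_1T_t$ is a matrix of the required kind.
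\end{proof}

\begin{proof}[Proof of Proposition \ref{irreducible}]
We may assume that $F'$ is finite over $F$. Put $t=g_{11}$, and let $\Omega\subset\C$ be the algebraic closure of $\Bbbk(g/t)$. Then $t$ is transcendental over $\Omega$, and the compositum $E=F'\Omega$ is a finite extension of $\Omega(t)$. Let $b$ be its number of branch points on the $t$-line, and let $m>b$ be even.

Put $s=t^m$. The characteristic polynomial in question is
\[
Q(z)=\det\big(z-(1-p)\cP_{m,\mu_0}-ps\,\rho_m(g/t)\big)\in\Omega[s][z].
\]
It is irreducible over $\Omega(s)$ by Lemma \ref{pencil}. Let $L$ be its splitting field over $\Omega(s)$. The eigenvalues of $\rho_m(g/t)$ are distinct by \eqref{diagonal}. Hensel's lemma, applied to the variable $z/s$, shows that $Q$ splits over $\Omega((1/s))$. So $L$ is unramified over $s=\infty$.

Suppose that $L_0=L\cap E$ is larger than $\Omega(s)$. By the Riemann--Hurwitz formula, a connected cover of the projective line of degree at least two has at least two branch points. Hence $L_0$ is ramified over some $s_0\notin\{0,\infty\}$. Over $s=\infty$, the extension $\Omega(t)/\Omega(s)$ is totally ramified and $L_0$ is unramified. These two extensions are therefore linearly disjoint, and $L_0(t)/\Omega(t)$ is the pull-back of $L_0/\Omega(s)$ under $t\mapsto t^m$. It is ramified over each of the $m$ roots of $t^m=s_0$. As $L_0(t)\subset E$, this contradicts $m>b$.

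Thus $L\cap E=\Omega(s)$. Since $L/\Omega(s)$ is Galois, $Q$ has the same Galois group over $E$ as over $\Omega(s)$. It is therefore irreducible over $E$, and so over $F'$.
\end{proof}

\section{Characteristic Polynomials of the Random Products}\label{charpoly}

Let $\mu'$ be as in Theorem \ref{algebraic}, and let $F'$ be generated over $F$ by its weights and the entries of its atoms. We replace $\mu_0$, $\mu$ and $\mu'$ by their averages with their images under $A\mapsto-A$. This preserves their equivalence classes and the operators $\cP_m$ for even $m$, and it makes these operators zero for odd $m$. From now on,
\[
\mu=(1-p)\mu_0+\tfrac p2(\delta_g+\delta_{-g}).
\]
The \emph{type} of a word in the atoms of $\mu$ is its number of letters $\pm g$. A word of type $j\ge1$ is cyclically conjugate to $gU_1\cdots gU_j$, where each block $U_l$ is, up to sign, a possibly empty product of atoms of $\mu_0$.

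Let $\Sigma'$ be the monoid generated by the atoms of $\mu'$. Denote by $\kappa_n$ and $\kappa_n'$ the distributions of the polynomial $\chi_{A^n_\omega}$ under $\Prob_\mu$ and $\Prob_{\mu'}$.

\begin{lemma}\label{residues}
We have $d'=d$, and $\Sigma'$ spans $M_d(\C)$. Suppose that a field $K\subset\C$ contains the coefficients of all polynomials in the supports of $\kappa_n$ and $\kappa_n'$. Then $\kappa_n(f)=\kappa'_n(f)$ for every monic irreducible $f\in K[z]$ of degree $d$.
\end{lemma}
\begin{proof}
For large even $m$, the characteristic polynomial of $\cP_{m,\mu}$ is irreducible over $F'$ and shares a root with that of $\cP_{m,\mu'}$, so it divides it. Comparing degrees shows that $d'=d$ and that the two polynomials are equal.

Suppose that $\Sigma'$ preserves a proper non-zero subspace of $\C^d$. This subspace is defined over a finitely generated extension $F''$ of $F'$. The polynomials vanishing on it form a proper non-zero invariant subspace of $\cP_{m,\mu'}$, which contradicts Proposition \ref{irreducible} for $F''$. So $\Sigma'$ spans $M_d(\C)$ by Burnside's theorem.

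Fix $n$. The identity $\sum_m y^m\tr\rho_m(A)=\det(1-yA)^{-1}$ gives
\[
\sum_{m\ge0}y^m\tr\cP_{m,\mu}^n=\E_\mu\big[\det(1-yA^n_\omega)^{-1}\big],
\]
and likewise for $\mu'$. All but finitely many coefficients of the two series agree. Their difference is thus a polynomial. It tends to zero as $y\to\infty$, so it vanishes. Setting $z=1/y$, we obtain
\[
\sum_f\frac{\kappa_n(f)-\kappa_n'(f)}{f(z)}=0 .
\]
All polynomials in this sum are monic of degree $d$. An irreducible one shares no root with any other, so its numerator is zero.
\end{proof}

Reducible polynomials can cancel in this sum, so we need to know that they are rare. Results of this kind are familiar for Zariski dense groups \cite{Rivin,JKZ}, and Prasad and Rapinchuk \cite{PR} used elements with large Galois groups to compare trace fields. In our setting there is a direct proof.

\begin{lemma}\label{most}
The $\Prob_\mu$-probability that $\chi_{A^n_\omega}$ is reducible over $F'$ tends to zero as $n\to\infty$.
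\end{lemma}
\begin{proof}
It suffices to prove this with $F'$ replaced by a finite Galois extension $E$ of $F$. Let $W=gU_1\cdots gU_j$, $j\geq1$, and suppose that $\chi_W$ is reducible over $E$. A normal subgroup of a $2$-transitive permutation group is transitive or trivial. By Lemma \ref{words}(3), $\chi_W$ therefore splits completely over $E$. Call such words \emph{split}.

Let $\mathcal R$ be the integral closure of $\Bbbk[g]$ in $E$; it is a normal Noetherian domain. Let $\mathfrak p_1,\dots,\mathfrak p_b$ be its height one primes containing $D=\det g$. The roots of $\chi_W$ lie in $\mathcal R$, and their product is a constant multiple of $D^j$. By Lemma \ref{words}(1), each $\mathfrak p_i$ contains exactly one root. Let $\lambda_W$ be the root in $\mathfrak p_1$. Its valuation at $\mathfrak p_i$ is either $0$ or that of $D^j$, and its valuation at every other height one prime is $0$. For given $j$, the divisor of $\lambda_W$ thus takes at most $2^b$ values.

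Suppose that $W$ and $W'$ are split, of the same type $j$, and give the same divisor. Then $\zeta=\lambda_W/\lambda_{W'}$ lies in $\mathcal R$, so its minimal polynomial over $F$ has coefficients in $\Bbbk[g]$. By homogeneity, $\lambda_W/g_{11}^j$ and $\lambda_{W'}/g_{11}^j$ are algebraic over $F_0=\Bbbk(g/g_{11})$, and hence so is $\zeta$. As $F/F_0$ is purely transcendental, the minimal polynomial of $\zeta$ has coefficients in $F_0\cap\Bbbk[g]=\Bbbk$. Thus $\zeta\in\Bbbk^*$.

Now $e(W)\equiv\det W/\lambda_W$ modulo $\mathfrak p_1$, and likewise for $W'$. It follows that $e(W')\equiv c\,e(W)$ modulo $D$, with $c\in\Bbbk^*$. By Lemma \ref{words}(4), $W$ and $W'$ have the same number of scalar blocks. We have shown that, among split words of any given type, the number of scalar blocks takes at most $2^b$ values.

Choose a non-scalar atom $A$ of $\mu_0$. Cut a random word of length $n$ into $\lfloor n/5\rfloor$ segments of five letters and a remainder. Call a segment \emph{special} if it is
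\[
g\,A\,g\,A\,g\qquad\text{or}\qquad g\,g\,A\,A\,g .
\]
The number $N$ of special segments tends to infinity in probability. Condition on their positions and on all the other letters. The type is then fixed, and the special segments take their two values independently and with equal probabilities. Passing from the first value to the second replaces the blocks $A,A$ by $I,A^2$. This raises the number of scalar blocks by a fixed amount, equal to $1$ or $2$. For $N\geq1$, the conditional probability of being split is therefore at most $2^b\,2^{-N}\binom N{\lfloor N/2\rfloor}$, which tends to zero as $N\to\infty$.
\end{proof}

We can now attach a type to the words of $\mu'$. Let $\deg\colon F^*\to\mathbb Z$ be the homomorphism extending the total degree on $\Bbbk[g]$.

\begin{proposition}\label{types}
For every $B\in\Sigma'$ we have $\chi_B\in F[z]$. The \emph{type} $\tau(B)=\frac1d\deg\det B$ equals $0$ or $1$ on each atom of $\mu'$. For all $n,j\ge1$ and every polynomial $f$,
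\begin{equation}\label{samelaw}
\Prob_{\mu'}\big[\chi_{A^n_\omega}=f,\ \tau(A^n_\omega)=j\big]=\Prob_{\mu}\big[\chi_{A^n_\omega}=f,\ \tau(A^n_\omega)=j\big].
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{most}, and Lemma \ref{residues} with $K=F'$,
\begin{equation}\label{inF}
\Prob_{\mu'}\big[\tr A^n_\omega\in F\big]\longrightarrow1 .
\end{equation}
Let $\sigma$ be a field automorphism of $\C$ fixing $F$. The pairs $(B,\sigma B)$, $B\in\Sigma'$, span a finite-dimensional unital algebra $\mathcal A$, in which they are invertible. For some $\ell$, the words of length at most $\ell$ already span $\mathcal A$. Suppose that the linear functional $\varphi(B,B')=\tr B-\tr B'$ is not zero on $\mathcal A$. Then every word can be extended by at most $\ell$ letters to a word on which $\varphi\ne0$. If $w$ is the least weight of $\mu'$, this gives
\[
\sum_{i=0}^{\ell}\Prob_{\mu'}\big[\tr A^{n+i}_\omega\notin F\big]\geq w^{\ell}\qquad\text{for all }n,
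\]
contrary to \eqref{inF}. Hence the traces of elements of $\Sigma'$ are fixed by every $\sigma$, and so lie in $F$. Newton's identities give $\chi_B\in F[z]$.

We may now apply Lemma \ref{residues} with $K=F$. By Lemma \ref{words}(2), a word of $\mu$ has irreducible characteristic polynomial over $F$ if its type is positive. If its type is zero, the polynomial splits over $\Bbbk$. So $\kappa_n$ and $\kappa_n'$ agree on irreducible polynomials, and each gives mass $(1-p)^n$ to the reducible ones.

For $|y|=1$, put $\psi(y)=1-p+py^d$ and $\tilde\psi(y)=\int y^{\deg\det B}d\mu'(B)$. The determinant is multiplicative and can be read from the characteristic polynomial. Hence
\[
|\tilde\psi(y)^n-\psi(y)^n|\le2(1-p)^n .
\]
For $y$ near $1$ we have $|\psi(y)|>1-p$, so $(\tilde\psi(y)/\psi(y))^n\to1$. This forces $\tilde\psi=\psi$. The atoms of $\mu'$ thus have type $0$ or $1$, with total masses $1-p$ and $p$.

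A word of $\mu'$ with irreducible characteristic polynomial shares this polynomial with a word of $\mu$, and so has positive type. The words of type zero therefore have reducible polynomials. Their total mass is $(1-p)^n$, so they account for all the reducible ones. This proves \eqref{samelaw}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

Let $U$ be a product of atoms of $\mu_0$ with distinct eigenvalues. By \eqref{samelaw}, some word of $\mu'$ of type one, and of length at least two, has the same characteristic polynomial as $gU$. After a cyclic permutation it is $XY_*$, where $X$ is an atom of type one and $\tau(Y_*)=0$. By \eqref{samelaw} with $n=1$, we have $\chi_X=\chi_{\pm g}$. Changing the signs of both $X$ and $Y_*$ if necessary, we assume that $\chi_X=\chi_g$.

Let $\Sigma_0'$ be the set of elements of $\Sigma'$ of type zero. For each $Y\in\Sigma'_0$, \eqref{samelaw} provides a matrix $\Phi(Y)\in GL(d,\Bbbk)$ with
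\[
\chi_{XY}=\chi_{g\Phi(Y)} .
\]
It is unique, because $\tr(gV)$ determines $V\in M_d(\Bbbk)$. In particular, $\Phi(I)=I$ and $\Phi(Y_*)=U$. The next lemma restores the marking, up to the order of the blocks.

\begin{lemma}\label{marking}
For all $Y_1,\dots,Y_j\in\Sigma_0'$, $j\geq1$, there is a permutation $\pi$ such that $XY_1\cdots XY_j$ and $g\Phi(Y_{\pi(1)})\cdots g\Phi(Y_{\pi(j)})$ have the same characteristic polynomial.
\end{lemma}
\begin{proof}
Extend the $D$-adic valuation of $F$, where $D=\det g$, to a discrete valuation of the finitely generated extension $F'$. Let $\mathcal O$ be its valuation ring. By Lemma \ref{residues}, the set $X\Sigma'$ contains a basis $B_1,\dots,B_{d^2}$ of $M_d(F')$. For every $B\in\Sigma'$, the product $BB_i$ has positive type, so $\tr(BB_i)\in\Bbbk[g]\subset\mathcal O$ by \eqref{samelaw}. Hence $\Sigma'$ is bounded, and the $\mathcal O$-span of $\Sigma'\mathcal O^d$ is an invariant lattice. In a basis of this lattice, $\Sigma'\subset M_d(\mathcal O)$.

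The reduction of $X$ modulo the maximal ideal is singular. Applying \eqref{factor} over the residue field gives
\[
e(XY_1\cdots XY_j)\equiv\prod_le(XY_l)=\prod_le\big(g\Phi(Y_l)\big)\equiv e(W),\qquad W=g\Phi(Y_1)\cdots g\Phi(Y_j).
\]
All these quantities lie in $\Bbbk[g]$, so the congruences hold modulo $D$. Also, $\det(XY_1\cdots XY_j)=\det W$.

By \eqref{samelaw}, $XY_1\cdots XY_j$ has the characteristic polynomial of some $W'=gV_1\cdots gV_j$ with $V_l\in GL(d,\Bbbk)$. Thus $e(W')\equiv e(W)$ and $\det W'=\det W$. By Lemma \ref{words}(4), $V_l=c_l\Phi(Y_{\pi(l)})$. As in the proof of that lemma, both the $(d-1)$th and the $d$th power of $\prod_l c_l$ equal $1$. So $\prod_lc_l=1$.
\end{proof}

Taking all blocks but one equal to $I$, we obtain
\begin{equation}\label{powers}
\chi_{X^nY}=\chi_{g^n\Phi(Y)}\qquad(n\ge1,\ Y\in\Sigma_0').
\end{equation}
The sequences $\tr(X^nY)$ and $\tr(g^n\Phi(Y))$ satisfy the same linear recurrence, given by $\chi_X=\chi_g$, which can be run backwards. So $\tr Y=\tr\Phi(Y)\in\Bbbk$. Together with \eqref{samelaw}, this shows that
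\begin{equation}\label{homogeneous}
\tr B\ \text{ is a homogeneous element of $\Bbbk[g]$ of degree $\tau(B)$, for all }B\in\Sigma' ,
\end{equation}
where zero counts as homogeneous of every degree.

\begin{proof}[Proof of Theorem \ref{algebraic}]
By a \emph{symmetry} we mean a map $A\mapsto CAC^{-1}$ or $A\mapsto CA^TC^{-1}$ with $C\in GL(d,\C)$. If we apply a symmetry to $\mu'$, $X$ and $Y_*$, and transport $\Phi$ accordingly, then Proposition \ref{types}, Lemma \ref{marking} and \eqref{homogeneous} remain true.

\smallskip
\emph{Step 1: normalising the pair $(X,Y_*)$.} After a conjugation, $X=\Theta$, in the notation of \eqref{diagonal}. Put $a=h^{-1}Uh$. For any matrix $y$, the coefficients of $\chi_{\Theta^ny}$ are, up to sign,
\[
\sum_{|J|=i}\Big(\prod_{l\in J}\theta_l\Big)^n\det y_{J,J},\qquad 1\le i\le d .
\]
The numbers $\prod_{l\in J}\theta_l$ are distinct. By \eqref{powers}, $Y_*$ and $a$ therefore have the same principal minors.

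The matrix $a$ has no zero entry. If $d\ge4$, let $v$ be a cyclic vector of $U$. In a basis beginning with $v,U^2v,Uv,U^3v$, the minor of $U$ with rows $3,4$ and columns $1,2$ equals $1$. Permuting this basis and using that $h$ is generic, we see that $a$ satisfies the assumptions of Lemma \ref{loewy}. After a symmetry, we may thus assume that
\[
X=g,\qquad Y_*=U .
\]

The matrix $U$ has finitely many invariant subspaces. By Burnside's theorem, the matrices which fail to generate $M_d(\C)$ together with $U$ are those that preserve one of the proper non-zero ones. They form a finite union $\mathcal Z$ of linear subspaces, defined over $\Bbbk$, each of codimension at least $d-1$. Since $g\notin\mathcal Z$, the words in $g$ and $U$ span $M_d(F)$. All traces of elements of $\Sigma'$ lie in $F$, so $\Sigma'\subset M_d(F)$.

\smallskip
\emph{Step 2: the atoms of type one are $\pm g$.} Let $X'$ be such an atom. The word $g^nX'$ has length and type $n+1$, so its characteristic polynomial is that of $\pm g^{n+1}$. Put $y=h^{-1}X'h$. Each power $T=\Theta^n$ satisfies one of the two Zariski closed conditions $\chi_{Ty}=\chi_{\pm T\Theta}$. The diagonal torus is irreducible, so one of them holds on the whole torus. Changing the sign of $X'$ if necessary, we find that $y$ has the same principal minors as $\Theta$. Thus $y_{ii}=\theta_i$, and $y_{il}y_{li}=0$ for $i\neq l$.

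Let $\Pi_1,\dots,\Pi_d$ be the spectral projections of $g$. Then $y_{il}=0$ if and only if $\Pi_iX'\Pi_l=0$. By Lemma \ref{words}(3), some automorphism over $F$ exchanges $\Pi_i$ and $\Pi_l$, and it fixes $X'$. So both $y_{il}$ and $y_{li}$ vanish, and $X'=g$.

\smallskip
\emph{Step 3: the atoms of type zero, for $d\ge3$.} Let $Y\in\Sigma_0'$, and let $f\in\Bbbk[g]$ be irreducible. As $\mathcal Z$ has codimension at least two, it does not contain the hypersurface $f=0$. Hence there are words $W_1,\dots,W_{d^2}$ in $g$ and $U$ such that the $d^2\times d^2$ determinant formed from their entries is not divisible by $f$. By \eqref{homogeneous}, $\tr(W_iY)$ is a homogeneous polynomial of the same degree as the entries of $W_i$. Cramer's rule shows that the entries of $Y$ are homogeneous of degree zero, with denominators prime to $f$.

Since $f$ was arbitrary, $Y\in M_d(\Bbbk)$. The identity $\tr(gY)=\tr(g\Phi(Y))$ now gives $Y=\Phi(Y)$.

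\smallskip
\emph{Step 4: the atoms of type zero, for $d=2$.} Here a further symmetry may be needed. The matrices $g$ and $gU$ have no common eigenvector, so their commutator $N=g\,(gU)-(gU)\,g$ is invertible. For the bilinear form $\tr(AB)$, we have the orthogonal decomposition
\[
M_2(\C)=\mathcal V\oplus\C N,\qquad \mathcal V=\operatorname{span}(I,g,gU).
\]
By Lemma \ref{marking} with $j=1,2$, the families $(gY)$ and $(g\Phi(Y))$, indexed by $Y\in\Sigma_0'$, have the same traces and the same Gram matrix. They agree at $Y=I$ and $Y=U$. Hence
\[
gY=V_Y+b_YN,\qquad g\Phi(Y)=V_Y+b'_YN,
\]
with $V_Y\in\mathcal V$ and $b_Yb_Z=b'_Yb'_Z$ for all $Y,Z\in\Sigma_0'$. So $b'=b$ or $b'=-b$.

In the first case $Y=\Phi(Y)$ for all $Y$. In the second, consider $\iota(A)=N\adj(A)N^{-1}$. This is a symmetry that reverses products, fixes $\mathcal V$ pointwise, and sends $N$ to $-N$. Thus $g\Phi(Y)=\iota(gY)=\iota(Y)g$. The symmetry $A\mapsto g^{-1}\iota(A)g$ fixes $g$ and sends each $Y$ to $\Phi(Y)$, which brings us back to the first case.

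\smallskip
\emph{Step 5: conclusion.} After a symmetry, the atoms of type one are $\pm g$, with mass $p/2$ each, and the other atoms lie in $M_d(\Bbbk)$. By \eqref{samelaw} with $n=2$ and $j=1$, the law of $\tr(gY)$ is the same whether $Y$ is drawn from $\mu_0$ or from $\mu'$ conditioned on type zero. Since $\tr(gY)$ determines $Y$, we obtain $\mu'=\mu$.

The original laws are therefore related by a symmetry with a complex matrix $C$. This means that $CB=AC$ for all pairs of corresponding real atoms $B,A$, or that $CB^T=AC$ for all of them. The same equations hold for $\operatorname{Re}C+t\operatorname{Im}C$. The determinant of this matrix is a polynomial in $t$ which is non-zero at $t=i$, and hence at some real $t$. So the laws are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\Lambda_\mu(0)=\Lambda_{\mu'}(0)=0$. By Lemma \ref{dense} and Theorem \ref{analytic}, each of (2) and (3) implies (1). Under (1), Lemma \ref{perron} shows that Theorem \ref{algebraic} applies.
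\end{proof}

For the corollaries, let $\mathrm{Res}_m(\mu,\mu')$ be the resultant of the characteristic polynomials of $\cP_{m,\mu}$ and $\cP_{m,\mu'}$. For fixed numbers of atoms, it is a polynomial in their weights and entries.

\begin{proof}[Proof of Corollary \ref{finite}]
By Hilbert's basis theorem, there is $M$ such that $\mathrm{Res}_2,\dots,\mathrm{Res}_{2M}$ generate the same ideal as all the $\mathrm{Res}_m$ with even $m\geq2$. Let $\mathcal B$ be the set of laws $\mu$ with $k$ atoms for which these $M$ resultants vanish at some inequivalent $\mu'$ with at most $k'$ atoms. By the Tarski--Seidenberg theorem, $\mathcal B$ is a semialgebraic subset of $\Delta_k\times GL(d,\R)^k$. By Theorem \ref{algebraic}, it contains no law with a generic atom, so it has measure zero. It is therefore contained in a proper algebraic subset $\{R=0\}$. Lemma \ref{perron} completes the proof.
\end{proof}

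\begin{proof}[Proof of Corollary \ref{germ}]
Choose $t>0$ transcendental over the field generated by the entries of all the $A_i$. With any positive rational weights, the law with atoms $A_1,\dots,A_{k-1},tA_k$ has a generic atom. Scalar factors do not affect strong irreducibility or proximality, so the tuple $(A_i)$ has both properties by Lemma \ref{dense}.

By Theorem \ref{analytic} and Lemma \ref{perron}, for every even $m$ the resultant $\mathrm{Res}_m$ of the two laws in the statement vanishes on an open subset of $\Delta_k$. It is a homogeneous polynomial in $(p_1,\dots,p_k)$, so it vanishes identically. Replacing $A_k,B_k$ by $tA_k,tB_k$ has the same effect on it as replacing $p_k$ by $t^mp_k$. Theorem \ref{algebraic} therefore applies to the two modified tuples, with weights $p_i=2^{i-1}/(2^k-1)$. These weights have distinct subset sums, so the resulting equivalence respects the indices.
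\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
Let $X,Y,Z$ be real $d\times d$ matrices whose entries are jointly algebraically independent. Put
\[
\alpha=\tfrac13\delta_I+\tfrac23\delta_X,\qquad\beta=\tfrac14\delta_Y+\tfrac34\delta_Z,\qquad \mu=\alpha*\beta,\qquad\mu'=\beta*\alpha .
\]
Since $(\mu')^{*n}=\beta*\mu^{*(n-1)}*\alpha$, we have $\Lambda_\mu=\Lambda_{\mu'}$. Both supports contain $Y$ and $Z$, so both laws are strongly irreducible and proximal by Lemma \ref{dense}.

The four weights are distinct, and the traces of the atoms are non-zero. An equivalence $\iota$ would therefore satisfy $\iota(Y)=Y$, $\iota(Z)=Z$ and $\iota(XY)=YX$. If $\iota$ preserves products, it is the identity, because $Y$ and $Z$ generate the matrix algebra, and so $XY=YX$. If $\iota$ reverses products, then $\iota(X)=X$, and so $\tr(XYZ)=\tr(ZYX)$. Neither relation holds identically when $d\geq2$, so both contradict algebraic independence.
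\end{proof}

\begin{thebibliography}{99}

\bibitem{ADM} A.~Amorim, M.~Dur\~aes and A.~Melo. Analyticity of the Lyapunov exponents of random products of matrices. \emph{Ergodic Theory Dynam. Systems} 46 (2026), 1653--1679.

\bibitem{BPS} L.~Barreira, Ya.~Pesin and J.~Schmeling. On a general concept of multifractality: multifractal spectra for dimensions, entropies, and Lyapunov exponents. Multifractal rigidity. \emph{Chaos} 7 (1997), 27--38.

\bibitem{BL} P.~Bougerol and J.~Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, Boston, 1985.

\bibitem{BCLS} M.~Bridgeman, R.~Canary, F.~Labourie and A.~Sambarino. The pressure metric for Anosov representations. \emph{Geom. Funct. Anal.} 25 (2015), 1089--1179.

\bibitem{CGLR} C.~Chalhoub, V.~P.~H.~Goverse, J.~S.~W.~Lamb and M.~Rasmussen. Analytic dependence of the Lyapunov moment function and the projective stationary measure for random matrix products. arXiv:2512.05034, 2025.

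\bibitem{DK} F.~Dal'Bo and I.~Kim. Marked length rigidity for symmetric spaces. \emph{Comment. Math. Helv.} 77 (2002), 399--407.

\bibitem{GM} I.~Ya.~Gol'dsheid and G.~A.~Margulis. Lyapunov exponents of a product of random matrices. \emph{Uspekhi Mat. Nauk} 44 (1989), no.~5, 13--60.

\bibitem{GLP} Y.~Guivarc'h and \'E.~Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 503--574.

\bibitem{Hau} A.~Hautec{\oe}ur. Analyticity of the pressure function for products of matrices. arXiv:2501.03590, 2025.

\bibitem{JKZ} F.~Jouve, E.~Kowalski and D.~Zywina. Splitting fields of characteristic polynomials of random elements in arithmetic groups. \emph{Israel J. Math.} 193 (2013), 263--307.

\bibitem{LeP} \'E.~Le Page. Th\'eor\`emes limites pour les produits de matrices al\'eatoires. In \emph{Probability Measures on Groups}, Lecture Notes in Math. 928, Springer, 1982, 258--303.

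\bibitem{Loewy} R.~Loewy. Principal minors and diagonal similarity of matrices. \emph{Linear Algebra Appl.} 78 (1986), 23--64.

\bibitem{Morris} I.~D.~Morris. Ergodic properties of matrix equilibrium states. \emph{Ergodic Theory Dynam. Systems} 38 (2018), 2295--2320.

\bibitem{Peres} Y.~Peres. Domains of analytic continuation for the top Lyapunov exponent. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28 (1992), 131--148.

\bibitem{PW} M.~Pollicott and H.~Weiss. Free energy as a dynamical invariant (or can you hear the shape of a potential?). \emph{Comm. Math. Phys.} 240 (2003), 457--482.

\bibitem{PR} G.~Prasad and A.~S.~Rapinchuk. Weakly commensurable arithmetic groups and isospectral locally symmetric spaces. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 109 (2009), 113--184.

\bibitem{Rivin} I.~Rivin. Walks on groups, counting reducible matrices, polynomials, and surface and free group automorphisms. \emph{Duke Math. J.} 142 (2008), 353--379.

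\bibitem{Rush} T.~Rush. Frostman dimension of Furstenberg measure for $\mathrm{SL}(2,\R)$ random matrix products. arXiv:2601.14061, 2026.

\bibitem{Sert} C.~Sert. Large deviation principle for random matrix products. \emph{Ann. Probab.} 47 (2019), 1335--1377.

\bibitem{Zhou} D.-X.~Zhou. The $p$-norm joint spectral radius for even integers. \emph{Methods Appl. Anal.} 5 (1998), 39--54.

\end{thebibliography}

\end{document}
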